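# The Computational Price of Low-Rank Covariates in Grouped Fixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mugnier (2022) estimates grouped fixed effects models in polynomial time under a restricted eigenvalue condition that low-rank covariates can violate. This paper determines how many covariates can be exempted from that condition. The setting has a fixed number of well-separated groups, independent units with sub-Gaussian errors, nonrandom covariates of moderate leverage, a known identification constant, and polynomially related $N$ and $T$. With $L$ exempt covariates, an oracle-equivalent estimator can be computed in time $2^{O(L)}$ times a polynomial. Under the randomized Gap Exponential Time Hypothesis, and for a small enough identification constant, time $2^{\Omega(L)}$ is necessary for consistency over all designs. Polynomial time therefore accommodates $O(\log N)$ exempt covariates and no larger order. The lower bound needs only two groups with known effects and i.i.d. errors. It holds for orthogonal covariates satisfying the relevance condition of Bonhomme and Manresa (2015), and also for three sets of ordinary dummies. With polynomially many covariates, $\mathrm{NP}\neq\mathrm{RP}$ already rules out polynomial time.

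## 1 Introduction

Consider a panel of $N$ units followed for $T$ periods and generated by the grouped fixed effects (GFE) model
$$
y_{it}=x_{it}'\beta^0+\alpha^0_{g_i^0t}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1.1}
$$
The outcome $y_{it}$ and the covariates $x_{it}\in\mathbb R^K$ are observed. The slope $\beta^0$, the memberships $g_i^0\in\{1,\dots,G^0\}$, and the group paths $\alpha_g^0\in\mathbb R^T$ are unknown.

Bonhomme and Manresa (2015) show that least squares over all partitions is asymptotically equivalent to the oracle regression, which uses the true groups. Their relevance condition asks that the covariates vary within groups. Their optimization problem contains $k$-means and is NP-hard. That fact concerns one objective function on arbitrary data, and does not show that estimation is hard on data generated by (1.1). Indeed, Mugnier (2022) matches the oracle in polynomial time, without an upper bound on $G^0$, by combining a nuclear-norm estimator of the slope with comparisons of triads of units.

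His nuclear-norm step needs a restricted eigenvalue condition. The condition fails as soon as some combination of the covariates has the form $w_if_t$, with $f$ in the span of the group paths. Examples are time-invariant characteristics when two groups differ by a constant, and characteristics interacted with a reform date when two groups differ only by a shift at that date. The relevance condition permits such covariates. This paper asks whether a computationally simple estimator can permit them too.

The answer depends on their number. The main results are two lower bounds, which apply to every estimator and are worst-case over designs.

* Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator is consistent for the slope or the memberships when there may be $N^\rho$ time-invariant covariates, however small $\rho>0$ is (Proposition 4.1).
* Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), consistency requires time exponential in the number of such covariates, even for a single coefficient (Proposition 4.2).

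In the hard examples there are two large groups, their effects are known to be $0$ and $1$, and the errors are i.i.d. The slope is identified with a margin that is small but does not shrink with $N$, $T$ or $K$. In one family the covariates are orthogonal and satisfy the relevance condition. In the other they are the dummies of three observed classifications, such as region, industry and cohort.

A matching upper bound shows that the obstacle is computational. Suppose the errors are sub-Gaussian and independent across units, the design is nonrandom with moderate leverage, the identification margin is known, and the restricted eigenvalue condition holds for all but $L$ covariates. A new first step then makes Mugnier's procedure oracle-equivalent in time $2^{O(L)}$ times a polynomial (Proposition 3.1). Under Gap-ETH, the boundary of polynomial-time estimation is thus at $L$ of order $\log N$ (Corollary 4.3).

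The difficulty in the lower bounds is that an estimator only has to work on well-identified models. A reduction must produce instances with one solution, such that every other candidate fits worse in proportion to its distance from that solution. To reach the logarithmic threshold, it must also enlarge the instance by no more than a constant factor. The main technical step is an isolation lemma with both properties (Lemma B.1).

**Related Literature.** The computationally simple estimators of Mugnier (2022) and Chetverikov and Manresa (2022) restrict low-rank variation in the covariates. The former uses the condition of Moon and Weidner (2018). The latter requires an idiosyncratic component with a nonsingular covariance matrix. Both papers are motivated by the hardness of $k$-means (Aloise et al., 2009). I am not aware of an earlier computational lower bound for estimating (1.1) with a bounded number of well-separated groups.

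The closest result in spirit is that of Zhang, Wainwright and Jordan (2014), who use ill-conditioned designs to show that restricted eigenvalues govern polynomial-time prediction in sparse regression. Yi, Caramanis and Sanghavi (2014) show that exactly fitting two regression lines is NP-hard, with no promise of an identification margin. For Gaussian mixtures, Bruna et al. (2021) obtain hardness from lattice problems when the number of components grows. Even, Giraud and Verzelen (2024) prove low-degree lower bounds for many weakly separated clusters. Davis, Díaz and Wang (2021) give evidence of a computational gap for two components with unknown covariance.

Proposition 4.1 starts from the stable formulas that Friggstad, Khodamoradi and Salavatipour (2019) used to study $k$-means with many clusters. Paradise (2021) proved their hardness, improving on Dinur, Goldreich and Gur (2019). Those constructions enlarge the instance polynomially, so they do not give the logarithmic threshold. Lemma B.1 builds on the isolation method of Valiant and Vazirani (1986) and its sparse version by Calabro et al. (2008), which deliver a unique solution but no margin.

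Section 2 describes the estimator and Section 3 gives its properties. Section 4 states the lower bounds, and Section 5 concludes. The complexity hypotheses and all proofs are in the Appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm F}$ are the spectral, nuclear and Frobenius norms, and $\|\cdot\|_{NT}\equiv\|\cdot\|_{\rm F}/\sqrt{NT}$. With $b\cdot X\equiv\sum_kb_kX_k$, model (1.1) reads
$$Y=\Pi^0+V,\qquad \Pi^0\equiv\beta^0\cdot X+\Gamma^0 .$$
The set of $N\times T$ matrices with at most $g$ distinct rows is $\mathcal G_g$, and $m\equiv\min(N,T)$. Limits are taken as $N\to\infty$ along any sequence $T=T_N$ that is computable in time polynomial in $N$ and satisfies $N^{1/\nu}\le T\le N^\nu$ for some $\nu\geq1$. The symbol $\mathrm{poly}$ stands for a polynomial in the length of the input.

## 2 Three-step estimation with unrestricted covariates

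Split the covariates as $X=(W,Z)$. The $L$ covariates in $W$ are exempt from the restricted eigenvalue condition. Either block may be empty. Let $M_Z$ be the projection of $\mathbb R^{N\times T}$ onto the orthogonal complement of the matrices in $Z$.

Replace $Z$ and $W$ by orthonormal bases of the spans of $Z$ and $M_ZW$. This reparametrization gives $\|b\cdot X\|_{NT}=\|b\|$. It is used only in this section and in Appendix B.1.

### 2.1 Preliminary estimation of the slope

The first step estimates the mean $\Pi^0$ by some $\widehat\Pi$, and then searches for a slope $b$ that makes $\widehat\Pi-b\cdot X$ nearly grouped.

To measure this, choose $g$ rows of $\widehat\Pi-b\cdot X$ as centers and replace every row by its nearest center. Let $\Phi_g(b)$ be the $\|\cdot\|_{NT}$-norm of the resulting change, minimized over the $N^g$ choices of centers.

Let $\mu\in(0,1]$ be the constant in Assumptions 2 and 3 below, and set
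$$\psi\equiv m^{-1/2}\log m,\qquad r_0\equiv m^{-1/5},\qquad\theta\equiv\mu^2/30 .$$

**Algorithm 1 (Multiscale Search).**

1. Minimize $\frac12\|Y-\beta\cdot X-\Gamma\|_{NT}^2+\psi\|\Gamma\|_1/\sqrt{NT}$ up to an additive error $\psi$. Call the result $(\bar\beta,\bar\Gamma)$ and set $\widehat\Pi\equiv\bar\beta\cdot X+\bar\Gamma$.
2. For $g=1,2,\dots$, let $b$ be the least squares coefficient of $\widehat\Pi$ on $X$, set $r=2$, and proceed as follows.
   * While $s\equiv\theta r\ge r_0$:
     * (a) List the points $a$ of the lattice $b_W+(2s/\sqrt L)\mathbb Z^L$ within distance $r+s$ of $b_W$, the $W$-block of $b$. If $L=0$, the list has a single empty point.
     * (b) For each $a$, find $\Gamma_a$ minimizing $\|\Gamma\|_1$, up to an additive error $1$, subject to $\|M_Z(\widehat\Pi-a\cdot W-\Gamma)\|_{NT}\le2s$. Let $b(a)$ be the least squares coefficient of $\widehat\Pi-\Gamma_a$ on $X$.
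     * (c) Replace $b$ by the $b(a)$ with the smallest $\Phi_g$, and halve $r$.
   * If $\Phi_g(b)\le4r_0/\theta$, stop and return $\widehat\beta^1\equiv b$.

### 2.2 Clustering and projection

The other two steps are those of Mugnier (2022). With $\widehat v_{it}\equiv y_{it}-x_{it}'\widehat\beta^1$, link units $i$ and $j$ when
$$
\max_{k\ne i,j}\Big|\frac1T\sum_{t=1}^T(\widehat v_{it}-\widehat v_{jt})\widehat v_{kt}\Big|\le\frac1{\log m}. \tag{2.1}
$$
The estimated groups are the connected components. The final estimator is the pooled regression of $y_{it}$ on $x_{it}$ and the estimated group-by-period dummies.

**Remark 1 (Computation).** Both programs in Algorithm 1 are convex and can be solved to the stated accuracy in polynomial time. Rounding errors in the data and in square roots are ignored. The algorithm uses $\mu$ and the split $(W,Z)$, but no bound on $G^0$.

## 3 Large-sample properties

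The covariates, memberships and group paths are nonrandom. The number of groups $G^0$ and the positive constants $c,\sigma,\mu$ are fixed, while $K$ and $L$ may grow.

**Assumption 1.**

* (a) $|\alpha_{gt}^0|\le1$, $T^{-1}\|\alpha_g^0-\alpha_{\tilde g}^0\|^2\ge c$ for $g\ne\tilde g$, and every group has at least two members.
* (b) The rows $v_i$ of $V$ are independent, and $\mathbb E\exp(a'v_i)\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\mathbb R^T$.
* (c) The matrices $X_1,\dots,X_K$ are linearly independent, $K\le m$, and $T^{-1}\sum_t(x_{it}'b)^2\le m^{1/4}\|b\cdot X\|_{NT}^2$ for all $i$ and $b$.

**Assumption 2.** For all $b\in\mathbb R^K$ and $\Gamma\in\mathcal G_{G^0}$,
$$\|b\cdot X+\Gamma^0-\Gamma\|_{NT}\ge\mu\min(\|b\cdot X\|_{NT},1).$$

**Assumption 3.** Let $\Delta^\perp$ be obtained from $\Delta$ by projecting its columns off the true group indicators and its rows off the true group paths. Then $\|M_Z\Delta\|_{NT}\ge\mu\|\Delta\|_{NT}$ whenever $\|\Delta^\perp\|_1\le3\|\Delta-\Delta^\perp\|_1$.

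Assumption 1 permits heteroskedasticity, serial correlation and very small groups. Unlike the conditions in Mugnier (2022), it excludes lagged outcomes. Assumption 3 is his restricted eigenvalue condition when $L=0$, and is void when $L=K$.

Assumption 2 says that regrouping cannot hide an error in the slope. Given an assignment $(g_1,\dots,g_N)\in\{1,\dots,G^0\}^N$, let $\bar x_{it}$ be the period-$t$ mean of the covariates over the units $j$ with $(g_j^0,g_j)=(g_i^0,g_i)$. A finite-sample, scale-free form of the relevance condition of Bonhomme and Manresa (2015) is
$$
\frac1{NT}\sum_{i,t}\big[(x_{it}-\bar x_{it})'b\big]^2\ge\mu^2\|b\cdot X\|_{NT}^2\quad\text{for all $b$ and all assignments.} \tag{3.1}
$$
It implies Assumption 2, because each column of $\Gamma-\Gamma^0$ is constant on the cells of the assignment that defines $\Gamma$.

**Proposition 3.1 (Oracle Equivalence).** *Let Assumptions 1–3 hold. With probability tending to one, uniformly over processes with the same constants, the estimator of Section 2 is computed in time $(90/\mu^2)^L\,\mathrm{poly}$, recovers the true partition, and hence equals the oracle regression. The degree of the polynomial depends on $G^0$.*

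In particular, the restricted eigenvalue condition can be dropped entirely in this setting when $K=O(\log N)$.

## 4 Computational lower bounds

### 4.1 Two classes of designs

Consider the processes that satisfy Assumptions 1 and 2 with $c=\sigma=1$ and have the following form:

* there are two groups, each with at least $N/4$ members;
* $\alpha_{1t}^0=0$ and $\alpha_{2t}^0=1$ for all $t$;
* the errors are i.i.d. and uniform on $\{-1,1\}$;
* there are $K\le\bar K$ time-invariant covariates, and the covariates and slope are rational.

Two subclasses are of interest.

* In $\mathcal O_N(\bar K,\mu)$, the covariates are mutually orthogonal, $1/4\le\|X_k\|_{NT}^2\le1$, and (3.1) holds.
* In $\mathcal D_N(\bar K,\mu)$, the covariates are the dummies of three categorical variables, in any order and with reference categories omitted, and $\beta^0\in\{0,1\}^K$.

An estimator is a possibly randomized algorithm that reads $(Y,X)$. For a constant $\delta>0$, consider three targets:

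* **(M)** at most $\delta N$ units are misclassified, up to exchanging the two labels;
* **(S)** $\|(\widehat\beta-\beta^0)\cdot X\|_{NT}\le\delta$;
* **(C)** $|\widehat\beta_1-\beta_1^0|\le\delta$.

An estimator *attains* a target on a sequence of classes if, for all large $N$, it meets the target with probability at least $2/3$ under every process in the class. This is weaker than consistency along every sequence of such processes.

By Proposition 3.1 with $L=K$, all units can be classified correctly in both classes. On $\mathcal O_N$, condition (3.1) bounds the variance of the oracle estimator of $\beta_1^0$ by $4/(\mu^2NT)$.

### 4.2 Main results

The hypotheses used below are stated in Appendix A.

**Proposition 4.1 (NP-Hardness of Estimation).** *Suppose $\mathrm{NP}\ne\mathrm{RP}$. There exist $\mu,\delta>0$ such that, for every $\rho>0$, no polynomial-time estimator attains any of (M), (S), (C) on $\mathcal D_N(N^\rho,\mu)$, and none attains (M) or (S) on $\mathcal O_N(N^\rho,\mu)$.*

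**Proposition 4.2 (Exponential Lower Bound).** *Suppose Gap-ETH holds. There exist $\mu,\delta>0$ such that, whenever $\bar K_N/\log N\to\infty$, no estimator running in time $2^{\delta K}\mathrm{poly}$ attains any of (M), (S), (C) on $\mathcal O_N(\bar K_N,\mu)$. The same holds on $\mathcal D_N(\bar K_N,\mu)$.*

Both classes satisfy Assumption 3 with $L=K$, and they grow as $\mu$ decreases. Propositions 3.1 and 4.2 therefore give the following threshold.

**Corollary 4.3 (Logarithmic Threshold).** *Consider all processes satisfying Assumptions 1–3 with fixed constants and $L\le\bar L_N$.*

* *(a) If $\bar L_N=O(\log N)$, some polynomial-time estimator equals the oracle with probability tending to one, uniformly over these processes.*
* *(b) Suppose Gap-ETH holds, $G^0=2$, $c\le1\le\sigma$, and $\mu$ is small enough. If $\bar L_N/\log N\to\infty$, no polynomial-time estimator is uniformly consistent for the memberships, or for the slope in the norm of (S).*

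The idea is easiest to see with dummies. Take a system of equations $u_j+u_k+u_l=1$ in binary unknowns, and let each unknown be the coefficient of one dummy. A unit that carries only dummy $j$ and has mean outcome $1$ reveals that $\beta_j\in\{0,1\}$, since its group effect is $0$ or $1$. Two units that carry dummies $j,k,l$ and have mean outcomes $1$ and $2$ reveal that $\beta_j+\beta_k+\beta_l=1$. Estimating the slope thus solves the system. Most of the proof goes into making such a panel well identified.

**Remark 2 (Two Classifications).** If $\mathcal D_N$ is defined with two categorical variables, polynomial time suffices for every $\bar K$. By Hoeffding's inequality, rounding the time averages recovers all the integer means $\pi_i$ with probability at least $1-2Ne^{-T/8}$. The constraints $0\le\pi_i-x_i'\beta\le1$ define a nonempty polytope. Its constraint matrix is a submatrix of a bipartite incidence matrix, so it is totally unimodular and linear programming finds an integer point $\beta$. Every $\pi_i-x_i'\beta$ is then $0$ or $1$, and Assumption 2 forces $\beta=\beta^0$.

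**Remark 3 (Errors).** The reductions use the error distribution only to simulate from it. The lower bounds therefore hold for any error distribution that can be simulated in polynomial time, including $V=0$.

## 5 Conclusion

In the setting of Section 3, exempting one more covariate from the restricted eigenvalue condition multiplies the bound on computing time by a constant. Under Gap-ETH, exponential growth cannot be avoided. The obstacle lies in the preliminary step: the mean of $Y$ can be estimated in polynomial time, but separating it into a covariate part and a grouped part is hard.

The hard designs are constructed, so the results do not say that a typical design is hard. Their constant $\mu$ is small, and the two exponents agree only up to a constant factor. It remains open how large $\mu$ can be in a hard design, and whether the upper bound extends to predetermined covariates.

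# Appendix

## A Complexity hypotheses

The hypothesis $\mathrm{NP}\neq\mathrm{RP}$ says that satisfiability has no randomized polynomial-time algorithm. The second hypothesis is due to Dinur (2016) and Manurangsi and Raghavendra (2017); see Chalermsook et al. (2017, Conjecture 2.5) for the randomized form.

**Gap-ETH.** *There are $\delta_0,\varepsilon>0$ and an integer $D$ with the following property. Consider 3-CNF formulas in $n$ variables, each variable occurring in at most $D$ clauses. No randomized algorithm running in time $O(2^{\delta_0n})$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment violates more than $\varepsilon n$ clauses.*

The usual statement allows any formula with $O(n)$ clauses. The two versions are equivalent by the linear-size reduction of Papadimitriou and Yannakakis (1991).

For binary vectors, $|z|$ is the number of ones and $\oplus$ is addition modulo 2. Let $F$ map $\{0,1\}^n$ to binary vectors, and let $w$ be a binary vector of the same length as $F(z)$.

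* The pair $(F,w)$ is *$k$-local* if each output of $F$ is a function of a specified nonempty set of at most $k$ inputs, called its scope, and each input lies in at most $k$ scopes.
* It is *$\gamma$-stable with solution $z^*$* if $F(z^*)=w$ and $|F(z)\oplus w|\ge\gamma|z\oplus z^*|$ for all $z$.

For a CNF formula $\varphi$, let $\varphi(z)$ be the vector of indicators of the clauses that $z$ violates. The next result is Hypothesis 1 of Friggstad et al. (2019), proved by Paradise (2021). It is restated with numbers of clauses in place of fractions, after deleting unused variables.

**Theorem A.1 (Paradise, 2021).** *There are constants $k,\gamma,\varepsilon>0$ and a randomized polynomial-time map from 3-SAT instances to CNF formulas $\varphi$, in $n$ variables say, such that $(\varphi,0)$ is $k$-local and the following hold. If the instance is satisfiable, $(\varphi,0)$ is $\gamma$-stable with at least inverse-polynomial probability. If it is not, $|\varphi(z)|>\varepsilon n$ for every $z$.*

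## B Proofs of the results

### B.1 Proof of Proposition 3.1

Constants in this proof depend only on $(G^0,c,\sigma,\mu,\nu)$. Let $P$ be the projection onto the span of the covariates.

*1. Bounds on the errors.* By Assumption 1(b), every linear form in $V$ with unit-norm coefficients is $\sigma$-sub-Gaussian. Hence $\mathbb E\|PV\|_{NT}^2\le\sigma^2K/(NT)\le\sigma^2/m$. The usual net argument gives $\|V\|_{\rm op}\le C(\sqrt N+\sqrt T)$ and $\max_i\|v_i\|^2\le CT$ with probability tending to one. Conditioning on $v_j$ and taking union bounds, we may also assume that
$$
\frac{\|V\|_{\rm op}}{\sqrt{NT}}+\|PV\|_{NT}\le\psi,\qquad \max_{i\ne j}|v_i'v_j|+\max_{i,g}|v_i'\alpha_g^0|\le C\sqrt{T\log N}. \tag{B.1}
$$
The rest of the proof is deterministic, with $N$ large.

*2. The mean.* This is the standard slow-rate argument for nuclear-norm penalties. Let $E\equiv\widehat\Pi-\Pi^0$. Comparing the objective with its value at the truth gives
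$$
\tfrac12\|E\|_{NT}^2\le\langle V,E\rangle_{NT}+\psi\frac{\|\Gamma^0\|_1-\|\bar\Gamma\|_1}{\sqrt{NT}}+\psi .
$$
By (B.1),
$$
\langle V,E\rangle_{NT}=\langle PV,E\rangle_{NT}+\langle V-PV,\bar\Gamma-\Gamma^0\rangle_{NT}\le\psi\|E\|_{NT}+\psi\frac{\|\bar\Gamma\|_1+\|\Gamma^0\|_1}{\sqrt{NT}} .
$$
Since $\|\Gamma^0\|_1\le\sqrt{G^0NT}$, it follows that $\|E\|_{NT}\le C\sqrt\psi\le r_0$.

*3. The criterion.* Replacing a cluster's mean by its best member at most doubles its sum of squares. So $\Phi_g(b)$ lies between the distance from $\widehat\Pi-b\cdot X$ to $\mathcal G_g$ and twice that distance. With Assumption 2, for $g\le G^0$,
$$
\Phi_g(b)\ge\mu\min(\|b-\beta^0\|,1)-r_0,\qquad\Phi_{G^0}(b)\le2(\|b-\beta^0\|+r_0). \tag{B.2}
$$

*4. The search.* Let $g=G^0$. We show that $\|b-\beta^0\|\le r$ throughout. Initially, $\|b-\beta^0\|\le\|\Gamma^0+E\|_{NT}\le2$.

Suppose the bound holds at the start of a round. The lattice has covering radius $s$, so some listed $a$ satisfies $\|a-\beta_W^0\|\le s$. Since $r_0\le s$, the matrix $\Gamma^0$ is feasible for this $a$. Thus $\Delta\equiv\Gamma_a-\Gamma^0$ satisfies $\|M_Z\Delta\|_{NT}\le4s$ and
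$$
\|\Gamma^0\|_1+1\ge\|\Gamma^0+\Delta\|_1\ge\|\Gamma^0\|_1+\|\Delta^\perp\|_1-\|\Delta-\Delta^\perp\|_1 .
$$
If $\|\Delta-\Delta^\perp\|_1\ge1/2$, Assumption 3 applies and gives $\|\Delta\|_{NT}\le4s/\mu$. Otherwise $\|\Delta\|_{\rm F}\le\|\Delta\|_1\le2$, which gives the same bound.

Hence $\|b(a)-\beta^0\|\le5s/\mu$ and $\Phi_{G^0}(b(a))\le12s/\mu$. By (B.2), the selected $b$ satisfies
$$\min(\|b-\beta^0\|,1)\le13s/\mu^2<r/2\le1 .$$
This completes the induction.

When the loop ends, $\|b-\beta^0\|<r_0/\theta$, so the stopping rule is met by (B.2). The algorithm therefore stops at some $g\le G^0$. At that $g$, (B.2) gives $\|\widehat\beta^1-\beta^0\|\le Cr_0$.

The lattice cubes centered at the listed points lie in a ball of radius $r+2s$. Comparing volumes, each list has at most
$$\big[\sqrt{2\pi e}\,(r+2s)/(2s)\big]^L\le(90/\mu^2)^L$$
points, which can be enumerated coordinate by coordinate. There are $O(\log m)$ rounds. This proves the time bound.

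*5. The groups.* By Assumption 1(c), $\widehat v_i=\alpha^0_{g_i^0}+v_i+e_i$ with $T^{-1}\|e_i\|^2\le Cm^{1/4}r_0^2=Cm^{-3/20}$. By step 1, uniformly over $i\ne k$,
$$
T^{-1}\widehat v_i'\widehat v_k=T^{-1}\alpha_{g_i^0}^{0\prime}\alpha^0_{g_k^0}+o(1/\log m).
$$
So (2.1) holds when $g_i^0=g_j^0$. Otherwise, as in Mugnier (2022), take $k$ to be another member of the group of $i$, and then of the group of $j$. The two averages in (2.1) differ by at least $c-o(1)$, so (2.1) fails. $\square$

### B.2 Isolation with a margin

Let $\mathrm{ent}$ denote binary entropy. For $\xi\le1/2$, at most $2^{\mathrm{ent}(\xi)n}$ binary vectors of length $n$ have weight at most $\xi n$.

**Lemma B.1.** *Fix $D$ and $\varepsilon,\eta>0$. There are $k$, $\gamma>0$ and a randomized algorithm with the following properties. Given a 3-CNF formula $\varphi$ in $n$ variables, each occurring in at most $D$ clauses, it runs in time $2^{\eta n}n^{O(1)}$ and lists $k$-local pairs on $\{0,1\}^n$. If $\varphi$ is satisfiable and $n$ is large, then with probability at least $0.9$ some listed pair is $\gamma$-stable with a solution $z^*$ such that $|\varphi(z^*)|\le\varepsilon n/2$.*

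**Proof.** Choose $\xi\in(0,1/10)$ with $7\xi+2\,\mathrm{ent}(\xi)\le\eta$, and let $J\equiv\lceil1/\xi\rceil$. Choose $\gamma\in(0,1/2]$ so small that $J\gamma\le\varepsilon/2$ and
$$
\#\big\{w\in\{0,1\}^{(D+2)n}:|w|\le J\gamma n\big\}\le2^{\xi n}. \tag{B.3}
$$

*1. A local hash function.* Take a $d$-regular multigraph on $\{1,\dots,n\}$ whose nontrivial normalized eigenvalues are at most $\xi$ in absolute value. Such graphs can be built in polynomial time for all large $n$, with $d$ depending only on $\xi$ (e.g., Alon, 2021).

By the expander mixing lemma, two vertex sets with no edge between them have sizes whose product is at most $\xi^2n^2$. List every neighborhood twice, as $\mathcal N_1,\dots,\mathcal N_{2n}$. A set of at least $\xi n$ vertices then meets all but at most $2\xi n$ of these.

For $h\le2n$, let $H$ be a random $h\times n$ binary matrix. Its $\ell$th row has independent fair bits on $\mathcal N_\ell$ and zeros elsewhere, and the rows are independent. Let $\omega$ be uniform on $\{0,1\}^h$ and independent of $H$. With products taken modulo 2, define
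$$F_0(z)\equiv(\varphi(z),\,Hz\oplus\omega).$$
If $|z|\ge\xi n$, the coordinates of $Hz$ are independent and at least $h-2\xi n$ of them are fair bits. By (B.3),
$$
\Pr(|Hz|\le\gamma n)\le2^{-h+3\xi n}. \tag{B.4}
$$

*2. Removing distant competitors.* Let $\varphi$ be satisfiable, and let $\mathcal S_j\equiv\{z:|\varphi(z)|\le j\gamma n\}$. Since $|\mathcal S_0|\ge1$ and $|\mathcal S_J|\le2^n$, some $j<J$ has $|\mathcal S_{j+1}|\le2^{\xi n}|\mathcal S_j|$. Take
$$h=\lceil\log_2|\mathcal S_{j+1}|+4\xi n\rceil\le2n .$$
Call $z^\circ\in\mathcal S_j$ *good* if $Hz^\circ=\omega$, and $|Hz\oplus\omega|>\gamma n$ for every $z\in\mathcal S_{j+1}$ with $|z\oplus z^\circ|\ge\xi n$.

The event $Hz^\circ=\omega$ has probability $2^{-h}$ and is independent of $H$. On this event, $Hz\oplus\omega=H(z\oplus z^\circ)$. By (B.4), the second requirement fails with conditional probability at most $2^{-\xi n}\le1/2$. The expected number of good points is therefore at least
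$$|\mathcal S_j|\,2^{-h-1}\ge2^{-5\xi n-2}.$$
Any two good points are at distance less than $\xi n$, so there are never more than $2^{\mathrm{ent}(\xi)n}$ of them. A good point thus exists with probability at least
$$p_0\equiv2^{-(5\xi+\mathrm{ent}(\xi))n-2}.$$

A good point $z^\circ$ satisfies
$$
|z\oplus z^\circ|\ge\xi n\quad\Longrightarrow\quad|F_0(z)\oplus F_0(z^\circ)|>\gamma n. \tag{B.5}
$$
For $z\in\mathcal S_{j+1}$ this holds by definition. For other $z$, it holds because $|\varphi(z)|-|\varphi(z^\circ)|>\gamma n$.

*3. Removing nearby competitors.* The next step is a discrete form of Ekeland's (1974) variational argument. Let $z^\circ$ be good, and let $z^*$ maximize
$$\gamma|z\oplus z^\circ|-|F_0(z)\oplus F_0(z^\circ)|$$
over $z\in\{0,1\}^n$. The maximum is nonnegative, so $|F_0(z^*)\oplus F_0(z^\circ)|\le\gamma n$. Hence $|F_0(z^*)|\le J\gamma n\le\varepsilon n/2$. By (B.5), the set $B$ of coordinates where $z^*$ and $z^\circ$ differ has fewer than $\xi n$ elements.

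Suppose $z$ differs from $z^*$ in $n_1$ coordinates outside $B$ and $n_2$ coordinates inside $B$. Then $|z\oplus z^\circ|-|z^*\oplus z^\circ|=n_1-n_2$. The triangle inequality and maximality give
$$
|F_0(z)\oplus F_0(z^*)|\ge|F_0(z)\oplus F_0(z^\circ)|-|F_0(z^*)\oplus F_0(z^\circ)|\ge\gamma(n_1-n_2).
$$
Append the coordinates in $B$ as further outputs, so that $F(z)\equiv(F_0(z),z_B)$. Then
$$
|F(z)\oplus F(z^*)|\ge\gamma(n_1-n_2)+n_2\ge\gamma(n_1+n_2).
$$
So $(F,F(z^*))$ is $\gamma$-stable with solution $z^*$. It is $k$-local for $k=D+2d+3$.

*4. The algorithm.* For every $h\le2n$, draw $\lceil3/p_0\rceil$ independent copies of $(H,\omega)$. For each copy, list the pairs $(F,w)$ formed from

* every set $B$ with $|B|<\xi n$,
* every value of $z_B$, and
* every binary vector of weight at most $J\gamma n$ as the value of $F_0$.

By (B.3), the list has $O(n2^{(7\xi+2\mathrm{ent}(\xi))n})$ entries. For the $h$ of step 2, some copy has a good point with probability at least $1-e^{-3}>0.9$. In that case the pair from step 3 is listed. $\square$

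### B.3 From stable pairs to linear equations

From now on, $C$ denotes positive constants that depend only on $(k,\gamma)$.

**Lemma B.2.** *From a $k$-local pair one can compute in polynomial time a matrix $A\in\{0,1\}^{p\times q}$ with $n\le q\le Cn$, $p\le Cq$ and $\|A\|_{\rm op}\le C$. Its columns fall into three classes, and each row has at most one nonzero entry in each class. If the pair is $\gamma$-stable with solution $z^*$, there is $u^*\in\{0,1\}^q$ whose first $n$ coordinates are $z^*$ and such that*
$$
Au^*=\mathbf 1,\qquad\|u-u^*\|\le C\|A(u-u^*)\|\quad\text{for all }u\in\{0,1\}^q. \tag{B.6}
$$

**Proof.** The construction uses standard exact-cover gadgets. Write each statement $F_\ell(z)=w_\ell$ as a circuit of bounded size with NOT and AND gates. Encode a NOT gate by $a+\bar a=1$. Encode an AND gate with inputs $a,b$ and output $o$ by
$$
a+\bar a=1,\quad b+\bar b=1,\quad o+o_1+\bar a=1,\quad o+o_2+\bar b=1,\quad o_2+o_3+a=1,
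$$
where all variables other than $a,b$ are new. For each of the four values of $(a,b)$, there is exactly one binary solution, and it has $o=ab$. Add an equation setting the output of the circuit to $1$.

Put all variables created so far in class 1. In each equation, replace the second variable $a$, if there is one, by a new variable $a'$ of class 2. Tie it to $a$ through $a+a''=1$ and $a''+a'=1$, with $a''$ new and of class 3. Treat the third variable in the same way, with classes 2 and 3 exchanged.

Each output $\ell$ now has a block of at most $C$ equations and $C$ private variables. Given $z$, the block has one binary solution if $F_\ell(z)=w_\ell$, and none otherwise. Row and column sums are bounded, so $\|A\|_{\rm op}\le C$.

Let $u^*$ extend $z^*$ by these solutions. Take a binary $u$ with first coordinates $z$, and let $f$ be the number of blocks it violates. Then $f\le\|A(u-u^*)\|^2$, and stability gives $\gamma|z\oplus z^*|\le f$. The private variables of a block agree with $u^*$ unless the block is violated or $z$ differs from $z^*$ on its scope. Therefore
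$$\|u-u^*\|^2\le|z\oplus z^*|+C(f+k|z\oplus z^*|)\le Cf. \qquad\square$$

### B.4 From linear equations to panels

**Lemma B.3.** *There is $\mu>0$, depending only on $(k,\gamma)$, with the following property. Let $A$ come from a $\gamma$-stable $k$-local pair, and let $m^{1/4}\ge Cq$. From $A$ alone one can compute, in time polynomial in $N$, the covariates and the mean $\Pi^0$ of a process in $\mathcal D_N(q,\mu)$. If $\ker A\ne\{0\}$, the same holds for $\mathcal O_N(q,\mu)$. In both cases, an estimate meeting (M) or (S) with $\delta\le1$ yields at most two binary vectors, one of which differs from $u^*$ in at most $C\delta q$ coordinates.*

**Proof.** Each design has $I\le Cq$ types of units, and $R\equiv\lfloor N/I\rfloor$ units of each type. Thus $1/(2I)\le R/N\le1/I$. The remaining units have zero covariates and group effect $0$.

*1. The design with dummies.* Let $K=q$ and $\beta^0=u^*$. The $I=3q+2p$ types are as follows.

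| Types | Covariates | Group effect | Mean outcome |
|---|---|---|---|
| one for each $j\le q$ | $j$th unit vector | $1-u_j^*$ | $1$ |
| two for each $\ell\le p$ | $\ell$th row of $A$ | $0$ and $1$ | $1$ and $2$ |
| two for each $j\le q$ | $0$ | $0$ and $1$ | $0$ and $1$ |

The covariates and means do not involve $u^*$. Each unit carries at most one dummy from each of the three classes. Each group has at least $IR/3\ge N/4$ members. Moreover,
$$
\|b\cdot X\|_{NT}^2=\frac RN\big(\|b\|^2+2\|Ab\|^2\big)\in\Big[\frac{\|b\|^2}{Cq},\frac{C\|b\|^2}q\Big]. \tag{B.7}
$$
Since $(x_{it}'b)^2\le3\|b\|^2$, Assumption 1 holds.

For Assumption 2, fix $b$ and a column of some $\Gamma\in\mathcal G_2$, with entries in $\{a_0,a_1\}$. The same column of $b\cdot X+\Gamma^0-\Gamma$ has squared norm at least $RS$, where
$$
S\equiv\sum_{\text{types}}\operatorname{dist}\big(x'b+\text{group effect},\{a_0,a_1\}\big)^2 .
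$$
Let $\tau$ be the larger of the distances from $0$ and from $1$ to $\{a_0,a_1\}$. The last row of the table gives $S\ge q\tau^2$. If $\tau\ge1/2$, then $S\ge q/4$.

Otherwise, one of $a_0,a_1$ is within $\tau$ of $0$ and the other is within $\tau$ of $1$. The sum $S_0$ obtained with $\{0,1\}$ in place of $\{a_0,a_1\}$ then satisfies $S_0\le2S+2I\tau^2\le CS$.

Let $1-u_j$ be a point of $\{0,1\}$ nearest to $b_j+1-u_j^*$. For every real $a$,
$$\operatorname{dist}(a,\{0,1\})^2+\operatorname{dist}(a+1,\{0,1\})^2\ge a^2 .$$
The first two rows of the table therefore give $S_0\ge\|b+u-u^*\|^2+\|Ab\|^2$. By (B.6),
$$
\|u-u^*\|\le C\big(\|A\|_{\rm op}\|b+u-u^*\|+\|Ab\|\big)\le C\sqrt{S_0},
$$
and so $\|b\|^2\le CS$.

In both cases, $S\ge\min(\|b\|^2,q)/C$. Averaging over periods and using (B.7) proves Assumption 2.

*2. The orthogonal design.* Let $U\equiv\ker A$ and $K\equiv\dim U$. Let $\bar u$ be the minimum-norm real solution of $Au=\mathbf 1$. It is the projection of $u^*$ onto $U^\perp$.

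By Gram–Schmidt orthogonalization and rational rescaling, compute a rational $q\times K$ matrix $Q$ whose columns are orthogonal, span $U$, and have squared norms in $[q,2q]$. The first column may be a positive multiple of any given nonzero rational vector in $U$. Write $Q_j$ for the $j$th row, and define $\beta^0$ by $Q\beta^0=\bar u-u^*$. For each $j\le q$ there are four types, so $I=4q$.

| Covariates | Group effect | Mean outcome |
|---|---|---|
| $Q_j$ | $u_j^*$ | $\bar u_j$ |
| $-Q_j$ | $1-u_j^*$ | $1-\bar u_j$ |
| $0$ | $0$ | $0$ |
| $0$ | $1$ | $1$ |

Again the covariates and means are computed without $u^*$. Each group has at least $2qR\ge N/4$ members, and
$$
\|b\cdot X\|_{NT}^2=\frac{2R}N\|Qb\|^2\in\Big[\frac{\|Qb\|^2}{4q},\frac{\|Qb\|^2}{2q}\Big]. \tag{B.8}
$$
This gives orthogonality, the bounds on $\|X_k\|_{NT}$, and Assumption 1.

It remains to prove (3.1). By (B.6) and $\|A\|_{\rm op}\le C$, there is $\lambda=\lambda(k,\gamma)\in(0,1]$ such that $\operatorname{dist}(u-u^*,U)\ge\lambda\|u-u^*\|$ for every binary $u$. Thus $|e'(u-u^*)|\le\sqrt{1-\lambda^2}\,\|e\|\|u-u^*\|$ for $e\in U$, and
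$$
\|e-a(u-u^*)\|\ge\lambda\|e\|\qquad\text{for all }e\in U,\ a\in\mathbb R,\ u\in\{0,1\}^q. \tag{B.9}
$$

Fix $b$, and let $e\equiv Qb$ and $f_j\equiv(1-2u_j^*)e_j$. Across the types with group effect $0$, the values of $x'b$ are $f_1,\dots,f_q$ and $q$ zeros. Split this group into at most two cells, with means in $\{a_0,a_1\}$ and $|a_0|\le|a_1|$. The within-cell sum of squares in one period is at least $RS$, where now
$$
S\equiv qa_0^2+\sum_j\operatorname{dist}(f_j,\{a_0,a_1\})^2\ \ge\ \frac12\sum_j\operatorname{dist}(f_j,\{0,a_1\})^2 .
$$
The inequality follows from $\operatorname{dist}(f_j,\{0,a_1\})\le\operatorname{dist}(f_j,\{a_0,a_1\})+|a_0|$.

Obtain $u$ from $u^*$ by flipping the coordinates $j$ at which $f_j$ is closer to $a_1$ than to $0$. The last sum equals $\|e-a_1(u-u^*)\|^2$. Hence $S\ge\lambda^2\|e\|^2/2$ by (B.9).

The other group has the values $-f_1,\dots,-f_q$ and $q$ zeros, and obeys the same bound. By (B.8), condition (3.1) holds with $\mu^2=\lambda^2/2$. Take the smaller $\mu$ of the two designs.

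*3. Decoding.* Under (M), take the majority label among the $R$ units of each type in the first row of the table. A wrong majority requires at least $R/2$ misclassified units, so at most $2\delta N/R\le C\delta q$ majorities are wrong. The two labelings give two candidates for $u^*$.

Under (S), round $\widehat\beta$ in the first design, and $\bar u-Q\widehat\beta$ in the second, to the nearest binary vector. By (B.7) and (B.8), at most $C\delta^2q$ coordinates are wrong. $\square$

### B.5 Recovering the solution from an estimator

**Lemma B.4.** *Fix $k$, $\gamma$ and $\eta\in(0,1]$. Let $\mu$ be as in Lemma B.3 and $\delta\le1/3$. Suppose an estimator attains (M), (S) or (C) on $\mathcal O_N(\bar K_N,\mu)$ or on $\mathcal D_N(\bar K_N,\mu)$. Let $n$ be large, and let $N$ satisfy $\min(\bar K_N,m^{1/4})\ge Cn$.*

*Given a $\gamma$-stable $k$-local pair on $\{0,1\}^n$, one can produce a list of assignments that, with probability at least $0.9$, contains one within distance $C\delta n/\eta$ of its solution. This takes $n^{O(1)}$ calls to the estimator, except for target (C) on $\mathcal O_N$, where it takes $2^{\eta n}n^{O(1)}$ calls. Each call has $K\le Cn$ and is prepared in time polynomial in $N$.*

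**Proof.** Compute $A$. If $\ker A=\{0\}$, solve $Au=\mathbf 1$ directly. Otherwise, build the design of Lemma B.3 and add freshly simulated errors to its mean at every call. The calls are independent, and each meets the target with probability at least $2/3$.

For (M) and (S), make three calls, decode each, and keep the first $n$ coordinates.

For (C) on $\mathcal D_N$, place the $j$th dummy first. The rounded median of $O(n)$ estimates equals $u_j^*$ except with probability $2^{-n}$. Repeating this for each $j\le n$ gives $z^*$.

For (C) on $\mathcal O_N$, take $s\in\{-1,0,1\}^q$, and let $e$ be its projection onto $U$. Then $s'u^*=s'\bar u+e'u^*$, and the first term is known. If $e\neq0$, choose the first column $\tilde e$ of $Q$ to be a positive multiple of $e$. Orthogonality gives
$$
e'u^*=-\beta_1^0\|e\|\|\tilde e\|,\qquad\|e\|\|\tilde e\|\le\sqrt2\,q .
$$
The median of $O(n)$ calls therefore estimates $s'(2u^*-\mathbf 1)$ within $3\delta q$, except with probability $2^{-2n}$.

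Split the first $n$ coordinates into $\lceil1/\eta\rceil$ blocks of size at most $\eta n+1$. For each block, try every $s$ that is $\pm1$ on the block and zero elsewhere, and keep the one with the largest estimate. The true value is the block size minus twice the number of signs that disagree with $2u^*-\mathbf 1$. By a union bound, with probability $1-o(1)$ the selected vectors make at most $3\delta q$ mistakes per block. $\square$

### B.6 Proofs of Propositions 4.1 and 4.2

Below, the procedure of Lemma B.4 is also run on pairs that may be unstable. Each call is stopped at the estimator's time bound, and a pair is skipped if $Au=\mathbf 1$ has no real solution. Every proposed assignment is checked against the formula, so unstable pairs cannot cause a false acceptance. Formulas with $n$ below a constant are handled by enumeration.

**Proof of Proposition 4.1.** Take $k,\gamma,\varepsilon$ from Theorem A.1, and $\mu$ from Lemma B.3. Set $\eta=1$, and choose $\delta\le1/3$ so that the distance in Lemma B.4 is at most $\varepsilon n/k$. Suppose one of the excluded estimators exists.

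Given a 3-SAT instance, draw $\varphi$ by Theorem A.1. Let $N$ be a fixed power of $n$, large enough that $\min(N^\rho,m^{1/4})\ge Cn$. Apply Lemma B.4 to $(\varphi,0)$, and accept if some proposed $z$ has $|\varphi(z)|\le\varepsilon n$.

This takes polynomial time and never accepts an unsatisfiable instance. Changing one variable affects at most $k$ clauses, so it accepts with probability at least $0.9$ when $(\varphi,0)$ is stable. Polynomially many repetitions place 3-SAT in $\mathrm{RP}$, a contradiction. $\square$

**Proof of Proposition 4.2.** Take $\delta_0,\varepsilon,D$ from Gap-ETH, and let $\eta\equiv\min(\delta_0,1)/5$. Take $k,\gamma$ from Lemma B.1, and $\mu$ from Lemma B.3. Choose $\delta\le1/3$ so small that, in Lemma B.4, $\delta K\le\eta n$ and the distance is at most $\varepsilon n/(2D)$. These constants do not depend on the estimator, on $\bar K_N$, or on $T_N$.

Suppose one of the excluded estimators exists. Given a formula $\varphi$ in $n$ variables, set $N\equiv2^{\lceil\zeta n\rceil}$. Choose the constant $\zeta>0$ so small that the cost of preparing a call and the polynomial factor in the estimator's running time are both $O(2^{\eta n})$. Each call then costs $O(2^{2\eta n})$. Since $\bar K_N/\log N\to\infty$ and $m\ge N^{1/\nu}$, we have $\min(\bar K_N,m^{1/4})\ge Cn$ for large $n$.

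Apply Lemma B.4 to every pair listed by Lemma B.1. Accept if some proposed $z$ has $|\varphi(z)|\le\varepsilon n$. The total time is
$$2^{\eta n}\cdot2^{\eta n}\cdot2^{2\eta n}\,n^{O(1)}=O(2^{\delta_0n}).$$

If every assignment violates more than $\varepsilon n$ clauses, the algorithm rejects. If $\varphi$ is satisfiable, then with probability at least $0.81$ it finds a $z$ within distance $\varepsilon n/(2D)$ of some $z^*$ with $|\varphi(z^*)|\le\varepsilon n/2$. This $z$ violates at most $\varepsilon n$ clauses, so the algorithm accepts. This contradicts Gap-ETH. $\square$
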